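# How far can an attractor network be pruned? Non-backtracking eigenvalues and memory lifetimes of small subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-backtracking operator of the Ising model has been proposed as a guide for removing edges from a neural network. We ask how far any such pruning can go. The network is an Erdős–Rényi graph with $n$ vertices and fixed mean degree $c$. Its couplings are either independent, bounded and positive with positive probability, or Hebbian with a fixed number of patterns. Let $R_p=(c\langle|\tanh\beta J|^p\rangle)^{1/p}$, so that $R_2$ is the edge of the bulk. We prove that the largest spectral radius of a subnetwork with $n^\gamma$ edges, $0<\gamma<1$, tends to $R_{1+1/\gamma}$, provided this number exceeds the largest possible weight $|\tanh\beta J|$. If $R_2<1$, Glauber dynamics relaxes in quasi-polynomial time on every subnetwork with $o(n)$ edges. If $R_2>1$, define $s$ by $R_s=1$. The longest relaxation time attainable with $n^\gamma$ edges is then at most quasi-polynomial for $\gamma<1/(s-1)$, and is $\exp(n^{\alpha+o(1)})$ with $\alpha=((s-1)\gamma-1)/(s-2)$ for $1/(s-1)<\gamma<1$. We also show that on any graph with bounded degrees and couplings, the relaxation time is polynomial whenever the operator with absolute weights has spectral radius at most $1-\epsilon$.

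## I. Introduction

The Ising model on a sparse random graph describes ferromagnets, spin glasses and associative memories, according to the choice of couplings. Linearizing Belief Propagation at its paramagnetic fixed point gives a non-backtracking operator [1] with weights $\tanh\beta J_{ij}$. Zhang [2] described its spectrum by two quantities, which also appear in the work of Mooij and Kappen [3]. Ordered states give real eigenvalues outside a disk, and the radius $R$ of the disk reaches $1$ at the spin glass transition. For the unweighted operator this picture was later proved in [4].

Zhang also used the operator to prune a Hopfield network, deleting at each step the edge that least affects the eigenvalue of a pattern. In his experiment the eigenvalue hardly moved until more than half of the edges were gone. This suggests two questions. What is the largest eigenvalue that any choice of $N$ edges can retain? And does the pruned network really remember anything?

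We answer both for sublinear $N$, under the assumptions of Section II. The radius $R$ turns out to be one member of a family $R_p$, and a budget of $n^\gamma$ edges selects $p=1+1/\gamma$. The line $R=1$ thus acquires a new meaning, even in a ferromagnet with no spin glass phase. For $R>1$ a vanishing fraction of the edges can hold a bit for a stretched-exponential time, and for $R<1$ it cannot.

The closest spectral result we know is due to Hsieh, McKenzie, Mohanty and Paredes [5], who extend work of Kahale [6]. They show that small subgraphs of a near-Ramanujan $d$-regular graph have non-backtracking spectral radius at most about $\sqrt{d-1}$, and they also treat biregular graphs. That bound concerns unweighted graphs and does not improve as the subgraph shrinks. For random graphs we find the exact value at every polynomial size, with weights. In the unweighted case it is $c^{\gamma/(1+\gamma)}$, which rises to the square-root bound as $\gamma\to1$.

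To pass from eigenvalues to lifetimes we need a mixing criterion valid on any graph. Saade, Krzakala and Zdeborová [7] bounded ferromagnetic correlations when the spectral radius is below one, and noted that the susceptibility can still be unbounded. Efthymiou [8] obtained mixing bounds from the non-backtracking operator, but they are not guaranteed to be polynomial without further hypotheses. We show that for bounded degrees and couplings, a spectral radius bounded away from one is enough.

Section II gives the model and the results. Section III proves the mixing criterion. Section IV bounds what any pruning can achieve, and Section V constructs subnetworks that reach the bound. Section VI treats examples, and Section VII lists what remains open.

## II. Non-backtracking operator of a pruned network

Let $G$ be the random graph on $n$ vertices with edge probability $c/n$. Each vertex has an independent uniform *type* $\xi_i\in\{\pm1\}^P$, where $P\ge0$ is fixed. The couplings are
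$$J_{ij}=\mathcal J(\xi_i\xi_j,\zeta_{ij}),$$
where the product is coordinatewise, the $\zeta_{ij}$ are independent and uniform on $[0,1]$, and $\mathcal J$ is a bounded measurable function. We assume that $\mathcal J(\mathbf 1,\zeta)>0$ with positive probability. Independent couplings correspond to $P=0$. Hebb's rule is $\mathcal J(x,\zeta)=P^{-1}\sum_\mu x^\mu$.

Along a fixed forest the products $\xi_i\xi_j$ are independent and uniform, so the couplings there are i.i.d. Write $\langle\cdot\rangle$ for the average over one coupling. Fix $\beta>0$ and put
$$t_{ij}=\tanh\beta J_{ij},\qquad \theta=\operatorname{ess\,sup}|t|<1,\qquad R_p=\big(c\langle|t|^p\rangle\big)^{1/p}.$$
The edge of the bulk in [2] is $R=R_2$.

A *subnetwork* $H$ keeps all vertices and some edges, with their couplings. Its operator acts on directed edges:
$$(C_H)_{i\to j,\,k\to l}=\delta_{il}(1-\delta_{jk})\,t_{kl}.$$
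We write $\rho$ for spectral radius and $|C_H|$ for the entrywise absolute value. We call $H$ *unfrustrated* if there are signs $\varsigma_i$ with $\varsigma_i\varsigma_jJ_{ij}>0$ on all its edges. Then $C_H$ is conjugate to $|C_H|$, and the spin system is a ferromagnet after a gauge transformation.

Let $\nu(\sigma)\propto\exp(\beta\sum_{ij\in H}J_{ij}\sigma_i\sigma_j)$. The relaxation time $T(H)$ of Glauber dynamics, with each spin updated at rate one, is the best constant in
$$\operatorname{Var}_\nu f\le T(H)\,\mathcal E_\nu(f),\qquad \mathcal E_\nu(f)=\sum_i\mathbb E_\nu\operatorname{Var}(f\mid\sigma_j,\ j\ne i).$$
Let $\Lambda(N)$ and $T^*(N)$ be the maxima of $\rho(C_H)$ and $T(H)$ over subnetworks with at most $N$ edges. "With high probability" (w.h.p.) refers to $n\to\infty$ with $c,\beta,\mathcal J$ fixed.

In the next two theorems $0<\gamma\le1$, $N=n^{\gamma+o(1)}$, $N=o(n)$, and $p=1+1/\gamma$.

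**Theorem 1.** *If $R_p>\theta$, then $\Lambda(N)\to R_p$ in probability. The limit is approached by positive real eigenvalues of unfrustrated subnetworks. If $R_p\le\theta$, then $\Lambda(N)\le\theta+o(1)$ w.h.p.*

**Theorem 2.** *(a) If $R_p<1$, then $T^*(N)\le\exp(O(\log^2n))$ w.h.p.*

*(b) If $R_p>1$, let $s>p$ be the solution of $c\langle|t|^s\rangle=1$. Then w.h.p.*
$$T^*(N)=\exp\big(n^{\alpha+o(1)}\big),\qquad \alpha=\frac{(s-1)\gamma-1}{s-2}.$$

So for $R>1$, an eigenvalue above one and a stretched-exponential lifetime appear at the same size, $n^{1/(s-1)+o(1)}$ edges. For $R<1$, neither is possible with $o(n)$ edges.

The third result is deterministic.

**Theorem 3.** *Consider an Ising model with arbitrary external fields on any graph with $n$ vertices and maximum degree $\Delta$, with $|\beta J_{ij}|\le b$. If $\rho(|C|)<1-\epsilon$ with $\epsilon>0$, then*
$$T\le\exp\Big(\frac{8(1+b)}{\epsilon}+2b\,(1+\Delta\log_2n)\Big).$$

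A power of $n$ is unavoidable, since trees have $\rho=0$ and polynomially large relaxation times at low temperature [9].

## III. Non-backtracking operator and Glauber dynamics

We prove Theorem 3 by splitting the graph into a near-forest and a remainder, and removing the remainder by stochastic localization [10, 11]. Liu, Mohanty, Rajaraman and Wu [12] used such a splitting for random graphs. Here it is read off from the operator itself.

Put $w_{ij}=|t_{ij}|$ and discard edges of weight zero. The weight of a path or subgraph is the product of its edge weights.

### A. Correlations

Let $\Gamma_{xy}$ be the total weight of self-avoiding paths from $x$ to $y$, with $\Gamma_{xx}=1$. For arbitrary fields $h$,
$$|\operatorname{Cov}(\sigma_x,\sigma_y)|\le\Gamma_{xy}.\tag{1}$$
To see this, let $m_x$ be the magnetization at $x$. Weitz's recursion [13] reads
$$\operatorname{artanh}m_x=h_x+\sum_{z\in\partial x}\operatorname{artanh}(t_{xz}m'_z).$$
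Here $m'_z$ is computed without $x$, adding the field $\beta J_{xz'}$ at each neighbour $z'<z$ of $x$ and $-\beta J_{xz'}$ at each neighbour $z'>z$. The map $u\mapsto\operatorname{artanh}(t\tanh u)$ is $|t|$-Lipschitz. Induction on the number of vertices therefore gives $|\partial\operatorname{artanh}m_x/\partial h_y|\le\Gamma_{xy}$, which implies (1).

### B. Splitting the graph

Since $\rho(|C|)<1-\epsilon$, a Neumann series gives positive messages $v$ with
$$(1-\epsilon)v_{i\to j}=w_{ij}(\psi_i-v_{j\to i}),\qquad \psi_i=1+\sum_{k\in\partial i}v_{k\to i}.$$
For each non-isolated $i$, let $i^+$ be a neighbour sending the largest message to $i$, and put $z_i=\psi_i-v_{i^+\to i}$. Put $z_i=1$ if $i$ is isolated. The edges $\{i,i^+\}$ form a graph $F$ with at most one cycle in each component.

Because $\psi_i-v_{j\to i}\ge z_i$, we have
$$v_{i\to j}\ge w_{ij}\Big(\epsilon z_i+\sum_{k\in\partial i\setminus j}v_{k\to i}\Big).$$
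Iterating this inequality and summing over $i\in\partial j$ gives, entrywise,
$$\epsilon\,\Gamma z\le\psi+\epsilon z\le2\psi.\tag{2}$$
If the edge $ij$ is not in $F$, then $v_{i\to j}\le\psi_j/2$, so $v_{j\to i}\ge w_{ij}\psi_j/2$. Hence
$$\sum_{j:\,ij\notin F}w_{ij}\psi_j\le2z_i.\tag{3}$$

Let $Q_{ij}=\beta J_{ij}$ on edges outside $F$, let the other off-diagonal entries vanish, and set $Q_{ii}=\sum_{j\neq i}|Q_{ij}|\psi_j/\psi_i$. Then $Q$ is positive semidefinite, since $2|x_ix_j|\le x_i^2\psi_j/\psi_i+x_j^2\psi_i/\psi_j$.

As $|\beta J_{ij}|\le(1+b)w_{ij}$, inequalities (2) and (3) give $\Gamma|Q|\psi\le K\psi$ with $K=8(1+b)/\epsilon$. So every covariance matrix $\Sigma$ obeying (1) satisfies
$$\|Q^{1/2}\Sigma Q^{1/2}\|=\rho(\Sigma Q)\le\rho(\Gamma|Q|)\le K.\tag{4}$$

### C. Relaxation time

Draw $\sigma$ from $\nu$ and observe $\tau Q^{1/2}\sigma+B_\tau$, where $B$ is an independent Brownian motion. The posterior $\nu_\tau$ at time $\tau\le1$ is an Ising model with random fields, in which the couplings outside $F$ are multiplied by $1-\tau$. Its covariance obeys (1). By Itô's formula (see [11]), Cauchy–Schwarz and (4),
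$$\frac{d}{d\tau}\mathbb E\operatorname{Var}_{\nu_\tau}f=-\mathbb E\big|Q^{1/2}\operatorname{Cov}_{\nu_\tau}(\sigma,f)\big|^2\ge-K\,\mathbb E\operatorname{Var}_{\nu_\tau}f.$$
Conditioning reduces expected variances, so $\mathbb E\,\mathcal E_{\nu_1}(f)\le\mathcal E_\nu(f)$. Therefore $T\le e^KT_F$, where $T_F$ is the worst relaxation time on $F$ over all fields.

We bound $T_F$ by a cut-width argument, as in [9]. Up to a common normalization, $\operatorname{Var}f$ and $\mathcal E(f)$ are minima of sums of squares weighted by Boltzmann factors. Consequently
$$\text{deleting one edge changes }T\text{ by a factor of at most }e^{2b}.\tag{5}$$
The relaxation time of a disjoint union is the maximum over its components, and a single spin has $T=1$. In each component of $F$, delete an edge of the cycle if there is one. Then delete the edges at a centroid of the resulting tree, and recurse. The recursion has depth at most $\log_2n$, so $T_F\le e^{2b(1+\Delta\log_2n)}$. This proves Theorem 3. ∎

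## IV. Limits of pruning

In this section and the next, fix $\lambda>\theta$, discard edges with $t_e=0$, and put
$$w_e=|t_e|/\lambda,\qquad \ell_e=\log(1/w_e),\qquad \phi(q)=c\langle w^q\rangle .$$
The *lengths* $\ell_e$ are at least $\log(\lambda/\theta)>0$. The function $\phi$ is continuous and decreases strictly to zero, and $\phi(q)<1$ exactly when $R_q<\lambda$.

**Proposition 4.** *Let $1\le M<N=o(n)$. Suppose that $\phi(q)<1$ for a constant $q>0$ with*
$$q<\liminf_{n\to\infty}\Big(2+\frac{\log(n/N)}{\log(N/M)}\Big).\tag{6}$$
*Then w.h.p. every subnetwork $H$ with at most $N$ edges can be brought to $\rho(|C_H|)<\lambda$ by deleting the edges at no more than $2M$ vertices. If $M=1$, no deletion is needed.*

We turn a large eigenvalue into a random walk of large entropy, and show that $G$ has no room for such a walk.

### A. Two properties of the random graph

Let $\operatorname{dist}$ be the distance in $G$ for the lengths $\ell$, and let $Z(y)=\sum_xe^{-q\operatorname{dist}(x,y)}$.

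**Lemma 5.** *Suppose $\phi(q)<1$, and fix an integer $j\ge3$. With probability $1-O(1/A)$, uniformly in $n$, the following hold.*

*(i) Let $K\subset G$ have minimum degree at least two, no component that is a cycle, and $k\ge1$ more edges than vertices. Then its total length satisfies $q\,\ell(K)\ge k\log\frac{n}{Ak}$.*

*(ii) $\frac1n\sum_y\big(Z(y)^j+\deg(y)^j\big)\le A$.*

*Proof.* Put $\chi=1/(1-\phi(q))$. A graph $K$ as in (i) consists of $v\le2k$ branch vertices joined by $v+k$ internally disjoint paths, possibly closed. Given the types of the branch vertices, the paths are independent. Fixing the types at the ends of a path conditions its products $\xi_x\xi_y$ on an event of probability $2^{-P}$. So the expected sum of $w^q$ over paths with given ends is at most $2^P\chi/n$, and
$$\mathbb E\sum_Kw(K)^q\le\sum_{v=1}^{2k}\frac{n^v}{v!}\,\frac{(2^P\chi v^2/n)^{v+k}}{(v+k)!}\le\Big(\frac{A_0k}{n}\Big)^k$$
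for a constant $A_0$. Markov's inequality and a sum over $k$ give (i).

For (ii) we use a tree-graph bound, as in [14]. Expand $Z(y)^j$ as a sum over $x_1,\dots,x_j$, and join these vertices to $y$ inside a shortest-path tree. The corresponding term is at most $w^q$ of the resulting subtree, because $w\le1$. This subtree has one of boundedly many shapes, each made of at most $2j$ paths. Each shape contributes at most $\chi^{2j}$ in expectation. The degrees have bounded moments too, and Markov's inequality finishes the proof. ∎

### B. From eigenvalues to flows

A *flow* $\pi$ consists of numbers $\pi_e\ge0$ and, at each vertex $y$, a symmetric nonnegative matrix $\pi_y(e,e')$ indexed by the edges at $y$. This matrix has zero diagonal and row sums $\pi_e$. The *mass* of the flow is $\sum_e\pi_e$, and the *load* at $y$ is $\pi(y)=\sum_{e\ni y}\pi_e$. Its length and entropy are
$$L=\sum_e\pi_e\ell_e,\qquad S=\frac12\sum_y\sum_{e,e'}\pi_y(e,e')\log\frac{\pi_e}{\pi_y(e,e')}.$$
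Both are homogeneous of degree one, and $S$ is superadditive by the log-sum inequality. Call a flow *good* if $S\ge L$. Sums of good flows are good.

If $\rho(|C_H|)\ge\lambda$, then $H$ carries a good flow of mass one. Indeed, take an irreducible block $W$ of $|C_H|/\lambda$ with Perron value $\rho\ge1$ and right eigenvector $v$. The stationary chain with transition probabilities $W_{ee'}v_{e'}/(\rho v_e)$, which is Parry's chain [15], has entropy rate $\log\rho+\mathbb E\ell$. Adding its two-step distribution to that of the reversed walk gives the flow.

**Lemma 6.** *Under the hypotheses of Proposition 4, w.h.p. there is no good flow of mass one that uses at most $N$ edges and has all loads at most $1/M$.*

Lemma 6 implies Proposition 4. For $M=1$ this is immediate, because a load never exceeds the mass. In general, take a good flow on $H$ of maximal mass among those with all loads at most one. By Lemma 6 its mass is less than $M$, so at most $2M$ vertices have load one. Delete their edges. If the remainder had spectral radius at least $\lambda$, we could add a small good flow on it, contradicting maximality.

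### C. Proof of Lemma 6

Fix a large $j$, put $\delta=1/j$, and assume the conclusions of Lemma 5 for some fixed $A$. Suppose that such a flow exists, and work on its support. All error terms below are uniform over flows.

**Step 1: parents and chords.** The support has minimum degree at least two. By Hall's theorem we can assign to each vertex $y$ an edge $e_y\ni y$, with no edge used twice. Choose the assignment that maximizes $\sum_y\pi_{e_y}$, and let $y^+$ be the other end of $e_y$. Call the unassigned edges *chords*, and let $r\le1$ be their total mass.

For $u>0$, let $k_u$ be the number of chords with $\pi_e>u$. Let $V_u$ consist of their endpoints and all the iterates of these under $y\mapsto y^+$. Let $K_u$ consist of these chords and the edges $e_y$, $y\in V_u$. When nonempty, $K_u$ satisfies the hypotheses of Lemma 5(i) with $k=k_u$. Moreover
$$\int_0^\infty k_u\,du=r,\qquad k_u\le\min(N,1/u).$$

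Every edge of $K_u$ has $\pi_e>u$. To see this, let $y_0$ be an endpoint of a chord $e$, with distinct iterates $y_0,\dots,y_m$. We could assign $e$ to $y_0$ and $e_{y_{i-1}}$ to $y_i$ for $1\le i\le m$, releasing $e_{y_m}$. Maximality forces $\pi_{e_{y_m}}\ge\pi_e$.

Lemma 5(i) now gives
$$r\log\frac n{AN}\le I:=\int_0^\infty k_u\log\frac n{Ak_u}\,du\le q\int_0^\infty\ell(K_u)\,du\le qL.\tag{7}$$
Hence $r=o(L)$. Since $L$ is bounded below by a positive constant, also $r\log(3/r)\le2\sqrt r=o(L)$.

**Step 2: the entropy.** Put $\eta(x)=-x\log x$, so that
$$2S=\sum_y\sum_{e,e'}\eta(\pi_y(e,e'))-2\sum_e\eta(\pi_e).$$
For $e\ni y$ with $e\ne e_y$, let $\tau_{y,e}=\pi_e-\pi_y(e,e_y)$, and let
$$\tau_y=\sum_{e\ne e_y}\tau_{y,e}=\sum_{e\ni y,\ e\neq e_y}\pi_e-\pi_{e_y}.\tag{8}$$
The pairs $(y,e)$ with $e\neq e_y$ list each chord twice and each other edge once. Thus $\sum_y\tau_y=2r$.

Apply subadditivity of entropy to the part of $\pi_y$ that avoids $e_y$. This gives
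$$\sum_{e,e'}\eta(\pi_y(e,e'))\le2\sum_{e\ne e_y}\big[\eta(\pi_e-\tau_{y,e})+\eta(\tau_{y,e})\big]-\eta(\tau_y).$$
The bracket is at most $\eta(\pi_e)+\tau_{y,e}\log(3\pi_e/\tau_{y,e})$. By Jensen's inequality, the second terms sum over all $(y,e)$ to at most $2r\log(3/r)$. Therefore
$$2S\le2\sum_{\text{chords}}\eta(\pi_e)+\sum_y\tau_y\log\tau_y+o(L).\tag{9}$$
There are at most $N$ chords, and $\tau_y\le\pi(y)\le1/M$. So (9) and $S\ge L$ yield
$$(1-o(1))L\le r\log(N/M).\tag{10}$$

**Step 3: a Lipschitz potential.** Put $q'=q/(1-\delta)$ and
$$g(x)=\max_y\pi(y)e^{-q'\operatorname{dist}(x,y)},\qquad \nabla_y=\log g(y^+)-\log g(y).$$
Then $g(y)\ge\pi(y)\ge\tau_y$ and $\nabla_y\le q'\ell_{e_y}$. In (9), bound $\log\tau_y$ by $\log g(y)$ and then substitute (8):
$$2S\le\sum_y\pi_{e_y}\nabla_y+\sum_{\text{chords }e}\ \sum_{x\in e}\pi_e\log\frac{g(x)}{\pi_e}+o(L).\tag{11}$$

Write $\pi_{e_y}=\int_0^{\pi_{e_y}}du$, and use $\pi_e\log(g/\pi_e)\le\int_0^{\pi_e}\log(g/u)\,du$. At level $u$, bound $\nabla_y$ by $q'\ell_{e_y}$ whenever $y\notin V_u$. These edges lie outside $K_u$, so by (7) they contribute at most
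$$q'\Big(L-\int\ell(K_u)\,du\Big)\le q'L-I.$$
For $y\in V_u$, write $\nabla_y=\log(g(y^+)/u)-\log(g(y)/u)$. These terms combine with the chord terms, and we obtain
$$2S+I\le q'L+E+o(L),\qquad E=\int_0^\infty\sum_{y\in V_u}(\deg_{K_u}y-2)\log\frac{g(y)}u\,du.\tag{12}$$
The coefficients $\deg_{K_u}y-2$ are nonnegative and sum to $2k_u$.

**Step 4: $E$ is small.** The loads sum to two. By Young's inequality and Lemma 5(ii),
$$\frac1n\sum_x(ng(x))^{1-\delta}\le\frac1n\sum_y(n\pi(y))^{1-\delta}Z(y)\le2+A.$$
Put $\tilde g=(ng)^{1-2\delta}/n$. Young's inequality also gives $\deg(x)(ng(x))^{1-2\delta}\le\deg(x)^{j-1}+(ng(x))^{1-\delta}$. Hence $\sum_x\deg(x)\tilde g(x)\le2+2A$.

When $k_u\ge1$ we have $u\le1/k_u$, and so
$$(1-2\delta)\log\frac gu=\log\frac{\tilde g}u+2\delta\log(nu)\le\log\frac1r+\log^+\frac{r\tilde g}u+2\delta\log\frac n{k_u}.$$
Here $r>0$ by (10). Integrate, using $\int_0^\infty\log^+(x/u)\,du=x$ and (7):
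$$(1-2\delta)E\le2r\log\frac1r+(2+2A)r+4\delta(I+r\log A)\le4\delta qL+o(L).$$

**Conclusion.** Now (12) reads $2S+I\le(q+O(\delta)+o(1))L$, where $O(\delta)$ depends only on $q$ and $\delta$. Inserting $S\ge L$, (7) and (10), we get
$$2+(1-o(1))\frac{\log(n/N)}{\log(N/M)}\le q+O(\delta)+o(1).$$
For small $\delta$ and large $n$ this contradicts (6). Since $A$ was arbitrary, Lemma 6 follows. ∎

## V. Optimal pruning

The matching construction grows trees of strong paths from $n^a$ roots, until their leaves are numerous enough to be linked by edges of $G$. It then keeps only the links and their paths to the roots.

**Proposition 7.** *Let $0<a<\gamma<1$ and $q=2+(1-\gamma)/(\gamma-a)$, and suppose $\phi(q)>1$. Then w.h.p. there is an unfrustrated subnetwork with at most $n^\gamma$ edges on which the zero-field ferromagnet with couplings $\operatorname{artanh}w_e$ has relaxation time at least $\exp(\Omega(n^a))$.*

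### A. Construction

**Blocks.** Let $s>q$ solve $\phi(s)=1$. Label each edge by $(\xi_i\xi_j,\operatorname{sgn}J_{ij})\in\{\pm1\}^{P+1}$, and each path by the product of its labels. Consider a Poisson$(c)$ Galton–Watson tree with i.i.d. weights and labels. We use the additive martingale of branching random walk [16].

The sum of $w(\text{path})^s$ over paths from the root to depth $k$ has mean one. Its second moment is $\sum_{i=0}^k\phi(2s)^i$, which is bounded in $k$. Let $\bar\ell=c\langle w^s\ell\rangle$. By Chebyshev's inequality for the tilted law, paths with length within $k^{2/3}$ of $k\bar\ell$ contribute $1-o(1)$ to the mean as $k\to\infty$. Among these, some one label contributes at least $2^{-P-2}$.

The Paley–Zygmund inequality now gives a constant $p_0>0$, independent of large $k$, with the following property. With probability at least $2p_0$ there are $D$ paths with that label, each of weight at least $\omega$, where
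$$D=\big\lceil2^{-P-3}e^{s(k\bar\ell-k^{2/3})}\big\rceil,\qquad \omega=e^{-k\bar\ell-k^{2/3}}.$$
Put $d=\lfloor p_0D/4\rfloor$. As $k\to\infty$ we have $\log d\sim\log D\sim s\log(1/\omega)$. Fix $k$ large.

Let $M\sim n^a$ be odd. Let $h$ be the largest even integer with $Md^h\le n^{(1+\gamma)/2}/\log n$. Then $d^{2h}=n^{q(\gamma-a)+o(1)}$. Since $s>q>2$ and $\gamma<1$, taking $k$ large ensures
$$d\omega\ge2,\qquad MD^h\le n^{1-\Omega(1)},\qquad \frac{M(d\omega)^{2h}}{n}=n^{(\gamma-a)\left(1-q\frac{\log(1/\omega)}{\log d}\right)+o(1)}\to\infty.\tag{13}$$

**Trees.** Reserve $\lceil2^{P+2}M/p_0\rceil$ candidate roots. From each, search breadth-first to depth $k$, examining only edges to undiscovered vertices. Call the search successful if it finds $D$ paths as above. In that case repeat from their $D$ endpoints, for $h$ generations in all.

By (13) and Markov's inequality, w.h.p. only $o(n)$ vertices are discovered. While this holds, each search is within $o(1)$ in total variation of the Galton–Watson tree. It therefore succeeds with conditional probability at least $p_0$, which we reduce to exactly $p_0$ by independent rejection. So the searches can be coupled with independent branching processes having $D$ children with probability $p_0$ and none otherwise.

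Such a process contains a complete $d$-ary tree of height $h$ at its root with probability at least $p_0/2$. This follows by induction on $h$, since $\mathbb P(\operatorname{Bin}(D,p_0/2)\ge d)\ge1/2$.

W.h.p. we thus obtain $M$ disjoint trees whose roots have type $\mathbf1$. Each tree has *junctions* at levels $0,\dots,h$. A junction at a level less than $h$ is joined to $d$ children by $k$-edge paths of weight at least $\omega$, which may overlap. Since $h$ is even, every leaf has type $\mathbf1$, and the product of signs from its root is positive.

**Links.** No pair of leaves has been examined yet. Call a pair a *link* if it is an edge with $J>0$ and $w\ge\omega_0$. For a small constant $\omega_0>0$, links occur independently with probability $c_0/n$, where $c_0>0$.

The trees and links form an unfrustrated graph: give each vertex the product of signs from its root. Let $H$ consist of the links and the paths from their ends to the roots. The expected number of links is $O(n^\gamma/\log^2n)$, and each accounts for $O(\log n)$ edges. So w.h.p. $H$ has at most $n^\gamma$ edges.

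Only pendant trees were dropped in forming $H$, which does not change the law of the root spins. We may therefore compute that law using the full trees.

### B. The roots are ordered

We use the random-cluster representation [17]. Spins are constant on open clusters, and independent and uniform on different clusters. Given any information on the other edges, the edge $e$ is open with probability between $w_e$ and $2w_e/(1+w_e)$. The upper value is at most a constant $\bar p<1$.

Sample the edges in order: tree by tree, level by level within each tree, and links last. Open $e$ when an independent uniform variable $U_e$ is at most its conditional probability of being open. Call $e$ *sure* if $U_e\le w_e$. Sure edges are independent and always open.

Let $m$ be a constant to be chosen, and put $Y=\frac12(d\omega)^{h-m}$. Call a junction at level at most $m$ *fertile* if it is joined by sure edges to at least $Y$ leaves below it.

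*Each such junction is fertile with probability at least $\kappa=\omega/8$.* Suppose it has $h'$ levels below it. Let $X$ be the sum of $\omega^{h'}/w(\text{path})$ over the leaves that it reaches by sure edges. Then $X$ is at most the number of these leaves, and $\mathbb EX=(d\omega)^{h'}\ge2Y$. If the last common junction of two leaves is $i$ levels down, their shared path has weight at least $\omega^{i+1}$. Hence
$$\mathbb EX^2\le\sum_{i=0}^{h'}d^{2h'-i}\omega^{2h'-i-1}\le\frac2\omega(\mathbb EX)^2,$$
and Paley–Zygmund gives the claim.

Call a root *alive* if open edges of its tree join it to a fertile junction. Call it *dead* if they join it to no leaf, and *undecided* otherwise. Put $\epsilon=\kappa/20$. Given the earlier trees, a root is alive with probability at least $\kappa$.

*For a suitable $m$, a root is undecided with conditional probability at most $\epsilon$.* Choose $B$ with $(1-\kappa)^B\le\epsilon/2$. Let $X_i$ count the level-$i$ junctions joined to the root by open edges of its tree.

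- While $1\le X_i<B$, we have $X_{i+1}=0$ with conditional probability at least $(1-\bar p)^{Bdk}$. So for large $m$, the probability that $1\le X_i<B$ for all $i\le m$ is at most $\epsilon/2$.
- If $X_i\ge B$ for a first time $i\le m$, the fertility of these junctions depends on disjoint sets of unused variables. All fail to be fertile with probability at most $\epsilon/2$.

In every other case the root is alive or dead. By Chernoff's bound, except with probability $e^{-\Omega(M)}$, at least $\kappa M/2$ roots are alive and at most $2\epsilon M$ are undecided.

*Almost all alive roots lie in one cluster.* Take two disjoint families of at least $\epsilon M$ trees each, with one fertile junction in each tree. There are at most $(1+2d^{m+1})^M$ choices. Condition on the $U_e$ of the tree edges, and average over the links and their variables. The probability that no sure link joins the leaves reached from the first family to those reached from the second is at most
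$$\exp\big(-c_0\omega_0(\epsilon MY)^2/n\big).$$
By (13), the union over all choices has probability at most $e^{-2M}$ for large $n$. By Markov's inequality, w.h.p. the graph is such that this union has conditional probability at most $e^{-M}$.

Outside this event, the alive roots cannot be split into two mutually disconnected sets of size at least $\epsilon M$. As there are at least $10\epsilon M$ of them, one cluster contains all but $\epsilon M$.

Dead roots lie in distinct clusters. By Hoeffding's inequality their spins sum to at most $\epsilon M$ in absolute value, except with probability $e^{-\Omega(M)}$. Since $\kappa/2-5\epsilon=\kappa/4$, we conclude that
$$\nu\Big(\Big|\sum_{\text{roots}}\sigma_x\Big|<\frac{\kappa M}4\Big)\le e^{-\Omega(M)}.$$
The function $f=\operatorname{sgn}\sum_{\text{roots}}\sigma_x$ has variance one, while $\mathcal E_\nu(f)\le M\,\nu(|\sum_{\text{roots}}\sigma_x|=1)$. This proves Proposition 7. ∎

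### C. Proofs of Theorems 1 and 2

We use that w.h.p. $G$ has maximum degree at most $\log n$.

*Theorem 1.* Let $\lambda>\max(\theta,R_p)$. Then $\phi(q)<1$ for some $q<p$. For $M=1$ the right side of (6) equals $p$. Proposition 4 gives $\rho(C_H)\le\rho(|C_H|)<\lambda$ for every $H$ with at most $N$ edges.

Conversely, let $\theta<\lambda<R_p$, so that $\phi(p)>1$. Proposition 7 applies with an exponent $\gamma'$ slightly below $\gamma$ and a small $a>0$. The resulting ferromagnet has relaxation time $\exp(\Omega(n^a))$. Theorem 3 with $\epsilon=1/\log n$ then forces $\rho(|C_H|)\ge\lambda(1-1/\log n)$. Since $H$ is unfrustrated, $\rho(|C_H|)$ is an eigenvalue of $C_H$. ∎

*Theorem 2.* For (a), choose $\lambda$ with $\max(\theta,R_p)<\lambda<1$. As above, $\rho(|C_H|)<\lambda$ for every $H$ with at most $N$ edges, and Theorem 3 applies.

For (b), note that $2+(1-\gamma)/(\gamma-a)<s$ whenever $0<a<\alpha$. Proposition 7, with $\lambda=1$ and $\gamma'$ slightly below $\gamma$, gives $T^*(N)\ge\exp(\Omega(n^a))$.

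If $\gamma=1$, then $\alpha=1$ and the upper bound follows from (5). Otherwise take $\alpha<a<\gamma$ and $q$ with $s<q<2+(1-\gamma)/(\gamma-a)$. Then $R_q<1$, and we choose $\lambda$ with $\max(\theta,R_q)<\lambda<1$. By Proposition 4 with $M=n^a$, deleting at most $2n^a\log n$ edges brings $\rho(|C_H|)$ below $\lambda$. Theorem 3 and (5) give $T^*(N)\le\exp(O(n^a\log n))$. ∎

## VI. Examples on ferromagnets, spin glasses and Hopfield networks

### A. Ferromagnet and Viana–Bray model

Let $c>1$, and let $J=1$ with any probability $p^+>0$ and $J=-1$ otherwise. Then $R_p=c^{1/p}\tanh\beta>\theta$, so for $0<\gamma<1$,
$$\Lambda(n^\gamma)\to c^{\gamma/(1+\gamma)}\tanh\beta.$$
In particular, the largest unweighted non-backtracking spectral radius of a subgraph with $n^\gamma$ edges tends to $c^{\gamma/(1+\gamma)}$. When $\sqrt c\tanh\beta>1$, long-lived memory begins at the exponent
$$\gamma_c=\frac{\log\coth\beta}{\log(c\tanh\beta)}.$$
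Neither formula depends on $p^+$. At this scale, pruning removes frustration at no cost in the exponent.

### B. Hopfield model

For Hebb's rule,
$$R_p^p=\frac c{2^P}\sum_{i=0}^P\binom Pi\Big|\tanh\frac{\beta(P-2i)}P\Big|^p.$$
If the eigenvalue of a pattern exceeds $\max(R,\theta)$, Theorem 1 shows that no pruning to $o(n)$ edges can preserve its value.

The optimal subnetwork is unfrustrated, but its ground state need not be a stored pattern. To enforce this, allow only edges with $J_{ij}\xi_i^1\xi_j^1>0$ and set the other couplings to zero. This is again a model of Section II, and the first pattern is a ground state of all its subnetworks. Both theorems apply, with
$$R_p^p=\frac c{2^{P-1}}\sum_{0\le i<P/2}\binom{P-1}i\tanh^p\frac{\beta(P-2i)}P.$$

The pruning experiment of [2] used $c=6$, $P=2$ and $\beta=1.2$. There every nonzero coupling agrees with both patterns, and $R_p^p=3\tanh^p(1.2)$. The pattern eigenvalue predicted in [2] is about $2.50$, while $R\approx1.44$ and $s\approx6.04$. So as $n\to\infty$, an eigenvalue of $2.50$ cannot be kept with $o(n)$ edges. An eigenvalue above one, together with a stretched-exponential lifetime, can be kept with about $n^{0.2}$ edges.

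## VII. Conclusion and discussions

The radii $R_p$ describe the best possible sublinear pruning of a sparse random Ising network, both for its spectrum and for its dynamics. An eigenvalue above one can reflect a real memory, but it does not certify retrieval on a macroscopic scale. When $R>1$ it can be carried by a polynomially small fraction of the network. The subnetworks built here are shown to hold one bit, and they involve only $o(n)$ neurons.

Several cases are not settled. We have not determined $\Lambda(N)$ when $R_p\le\theta$ or when $N$ is proportional to $n$, and Theorem 2 omits the boundary $R_p=1$. We also do not know whether the greedy rule of [2] reaches the optimum, or how many edges are needed to keep several patterns separately retrievable.
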